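# A Short Proof That Cut-Tree Inequalities Define Facets of the b-Clique Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sørensen proved that the cut-tree inequalities are valid for the $b$-clique polytope and that, for $b\ge 3$, such an inequality defines a facet exactly when its tree is not a star or spans all nodes. We give a shorter, self-contained proof. Validity follows from a single injection, once the tree is suitably rooted. The facet property follows from two triangular systems, indexed by the paths and by the branches of the tree, and one equation for each pair of nodes outside the tree. The facet theorem for ordinary tree inequalities, on which the original proof relies, is not assumed.

**Keywords:** Combinatorial optimization; Boolean quadric polytope; Weighted clique problem; Tree inequalities; Facets.

## 1 Introduction

In the weighted $b$-clique problem the nodes and edges of a complete graph carry weights, and one looks for a heaviest clique on at most $b$ nodes. This note concerns one class of inequalities for the associated polytope, the cut-tree inequalities of Sørensen [6]. We give a simpler proof of his Theorem 1, which establishes their validity and, for $b\ge3$, determines which of them define facets. The multistar inequalities and the algorithm of [6] are not treated.

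Without the size bound the polytope is the Boolean quadric polytope of Padberg [4]. Johnson et al. [3] introduced tree inequalities for its knapsack-constrained version, and Park et al. [5] stated the facet conditions for the size-constrained case. Sørensen [6] enlarged this class by superimposing cut inequalities on the tree, following his construction for graph partitioning [7]. A different family of facets was later studied by Djeumou Fomeni [1].

The only earlier proof of the cut-tree theorem that we know is that of [6]. Its validity part splits a clique into connected pieces and distinguishes three cases for one kind of attached node set, leaving the other kind to the reader. Its facet part determines the coefficients in eight steps and a final zero lifting. One of these steps invokes the facet theorem for tree inequalities.

Our proof looks at the forest that remains when the clique is *deleted* from the tree. For validity, we root the tree at a node supplied by the pigeonhole principle and charge each positive cut term to its own component of this forest. This treats both kinds of attached sets, at all nodes, at once. For the facet property, complements of paths determine all coefficients inside the tree. Branches then determine all coefficients between the tree and an outside node, whether or not that node is attached.

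Several ingredients are borrowed. Counting the components of a subforest as nodes minus edges is the device behind Hunter's bound for the probability of a union [2], and a related degree count appears in [3, 6]. Complementing variables is standard for these polytopes [4]. From [6] we keep the indirect method of proving facets, the comparison with the star inequality, and the cliques used in steps (b) and (c) below, up to small changes. Step (c) is essentially his steps (g) and (h). What we add is the charging argument and the arrangement of the facet proof into triangular systems. No result from these papers is used in the proof.

Section 2 recalls the facet criterion, defines the inequalities and proves the theorem. We use the following notation from [6].

The complete graph is $K_n=(V_n,E_n)$. The edges inside a node set $S$ form $E_n(S)$, those between disjoint sets $S,S'$ form $\delta(S,S')$, and those at a node $v$ form $\delta(v)$. There are variables $x_v$ for the nodes and $y_e$ for the edges, and we put $x(S)=\sum_{v\in S}x_v$ and $y(F)=\sum_{e\in F}y_e$. The incidence vector of $C\subseteq V_n$ has $x_v=1$ for $v\in C$, $y_e=1$ for $e\in E_n(C)$, and zeros elsewhere.

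## 2 Facets of the b-clique polytope

Let $b$ be a positive integer. A node set is *feasible* if it has at most $b$ elements, and $P_n(b)$ is the convex hull of the incidence vectors of the feasible sets. The value of an affine function $g$ of $(x,y)$ at the incidence vector of any set $C$, feasible or not, is written

$$g(C)=\pi_0+\sum_{v\in C}\pi_v+\sum_{e\in E_n(C)}\pi_e .$$

The values on sets of at most two nodes determine all the coefficients, so $P_n(b)$ is full-dimensional for $b\ge2$.

Given a valid inequality $f\le0$, call $C$ *tight* if it is feasible and $f(C)=0$. By full-dimensionality, for $b\ge2$ and nonzero $f$ the inequality defines a facet if and only if every affine function vanishing on all tight sets is a multiple of $f$.

### 2.1 Cut-tree inequalities

Let $G_T=(V_T,E_T)$ be a tree in $K_n$ with $b+1$ nodes and degrees $d_v$. Let $L$ be its set of leaves and $I=V_T\setminus L$ its set of inner nodes. For $i\in I$, let $L_i$ and $I_i$ be the sets of neighbors of $i$ in $L$ and in $I$. Choose a spanning tree $T_i\subseteq E_n(I_i)$ on $I_i$, which is empty if $|I_i|\le1$. Regarding edges as two-element sets, put

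$$\mathcal K_i=\{\{\ell\}:\ell\in L_i\}\cup T_i .$$

Since $G_T$ has no cycle, the families $\mathcal K_i$ are disjoint. To each member $K$ of these families attach a set $R_K\subseteq V_n\setminus V_T$. These sets are pairwise disjoint and may be empty; they are the sets $R_\ell$ and $R_{uv}$ of [6]. For $K\in\mathcal K_i$ define the *cut term*

$$h_K=y(\delta(\{i\},R_K))-y(\delta(K,R_K))-y(E_n(R_K)).$$

The *cut-tree inequality*, which is (7) in [6], reads

$$f:=y(E_T)-\sum_{v\in V_T}(d_v-1)x_v+\sum_{i\in I}\sum_{K\in\mathcal K_i}h_K\le0. \tag{1}$$

When all the sets $R_K$ are empty, it is the ordinary tree inequality.

We evaluate $f$ at the incidence vector $(x,y)$ of a set $C\subseteq V_n$. For $K\in\mathcal K_i$ and $r=|C\cap R_K|$,

$$h_K(C)=r\,\bigl(x_i-x(K)\bigr)-\binom r2. \tag{2}$$

Let $\kappa(C)$ be the number of components of the forest $G_T-C$. Counting its nodes minus its edges gives

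$$\kappa(C)=\sum_{v\in V_T}(1-x_v)-\sum_{uv\in E_T}(1-x_u)(1-x_v)=1+\sum_{v\in V_T}(d_v-1)x_v-y(E_T).$$

Therefore

$$f(C)=1-\kappa(C)+\sum_K h_K(C). \tag{3}$$

**Example.** Let $b=4$ and let $G_T$ be the path $v_1v_2v_3v_4v_5$. Take $R_{\{v_1\}}=\{s\}$ and $R_{\{v_2,v_4\}}=\{s'\}$, with the remaining attached set empty. The set $\{v_3,s'\}$ is tight, since it leaves two components and makes one cut term equal to $1$. The set $\{s,v_2,v_3,v_4,v_5\}$ has $f=1$, although it omits the tree node $v_1$. It is infeasible because $s$ takes the place of $v_1$. For this reason the proof groups each leaf with its attached set. □

**Theorem 1** (Sørensen [6]). *Inequality (1) is valid for $P_n(b)$. For $b\ge3$, it defines a facet of $P_n(b)$ if and only if $G_T$ is not a star or $V_T=V_n$.*

**Proof.** For $b=1$ the inequality is $y_e\le0$, which is valid. So let $b\ge2$ and let $C$ be feasible. The $b+1$ sets

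$$\{i\}\quad(i\in I),\qquad \{\ell\}\cup R_{\{\ell\}}\quad(\ell\in L)$$

are disjoint, so $C$ misses one of them. Root $G_T$ at the tree node $\rho$ of that set. Call a node a *top* if it lies outside $C$ and its parent lies in $C$. The component of $G_T-C$ containing $\rho$ has no top, and every other component has exactly one. Thus there are $\kappa(C)-1$ tops.

Call $K\in\mathcal K_i$ *active* if $h_K(C)>0$. By (2), this forces $i\in C$, $K\cap C=\emptyset$, $R_K\cap C\neq\emptyset$ and $h_K(C)=1$. We assign to each active $K\in\mathcal K_i$ an element of $K$ that is a child of $i$, and hence a top.

- To an active $\{\ell\}$ assign $\ell$. The choice of the root gives $\ell\ne\rho$, so $\ell$ is a child of $i$.
- Root $T_i$ at the parent of $i$ if that parent lies in $I_i$, and anywhere otherwise. To an active edge of $T_i$ assign its end farther from this root. That end is not the parent of $i$, so it is a child of $i$.

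Distinct members of $\mathcal K_i$ receive distinct children of $i$, and no node has two parents. The assignment is therefore injective. Hence $\sum_K h_K(C)\le\kappa(C)-1$, and $f(C)\le0$ by (3).

*Facet:* Let $b\ge3$. Suppose first that $G_T$ is a star with center $i$ and that $V_T\ne V_n$. Then

$$f=\bigl[\,y(\delta(i))-(b-1)x_i\,\bigr]-y(F)$$

for an edge set $F$. This set is nonempty: for $s\notin V_T$ it contains $\ell s$ if $s\in R_{\{\ell\}}$, and it contains $is$ if $s$ is in no attached set. On a feasible set $C$ the bracket equals $x_i(|C|-b)\le0$. So for $e\in F$ the function $y_e$ vanishes on all tight sets. It is not a multiple of $f$, so (1) does not define a facet.

Conversely, suppose that $G_T$ is not a star or that $V_T=V_n$. Let $g$ be an affine function vanishing on all tight sets. Since $f(V_T)=1$, we may subtract a multiple of $f$ and assume that $g(V_T)=0$. We show that all coefficients $\pi$ of $g$ are then zero.

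**(a) Inside the tree.** Substituting $1-z_v$ for $x_v$ and $(1-z_u)(1-z_v)$ for $y_{uv}$ gives constants $c_v,c_e$ such that

$$g(V_T\setminus D)=\sum_{v\in D}c_v+\sum_{e\in E_n(D)}c_e\qquad\text{for all }D\subseteq V_T .$$

There is no constant term because $g(V_T)=0$. If $D$ is the node set of a path in $G_T$, then $V_T\setminus D$ is tight by (3). One-node paths give $c_v=0$. The path from $u$ to $v$ then gives $c_{uv}=0$, by induction on its length, since every other pair of its nodes is closer together. Hence $g$ vanishes on all subsets of $V_T$, so $\pi_0$ and all coefficients inside $V_T$ are zero.

This finishes the proof if $V_T=V_n$. Otherwise $G_T$ is not a star, so every inner node has an inner neighbor.

**(b) One node outside the tree.** Let $s\notin V_T$. The set $\{s\}$ is tight, so $\pi_s=0$. By (a),

$$g(A\cup\{s\})=w(A):=\sum_{t\in A}\pi_{st}\qquad\text{for all }A\subseteq V_T .$$

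If $s\in R_K$ with $K\in\mathcal K_i$, write $K=\{u\}$ or $K=\{u,v\}$, and in the first case let $v$ be any inner neighbor of $i$. If $s$ is in no attached set, put $K=\emptyset$ and let $i,v$ be any two adjacent inner nodes.

Delete the edge $iv$ and root the two resulting trees at $i$ and $v$. For $t\in V_T$, let the *branch* $B_t$ consist of $t$ and its descendants. Both trees have at least two nodes, so $|B_t|\le b-1$. Also $\kappa(B_t)=1$. We claim that $w(B_t)=0$ for every $t$.

If $t\notin K$, all cut terms vanish on $B_t\cup\{s\}$. This is clear for $K=\emptyset$. Otherwise $x_i$ and $x(K)$ are both $1$ when $t=i$, and both $0$ when $t\neq i$. So $B_t\cup\{s\}$ is tight and $w(B_t)=0$.

For the at most two nodes of $K$, put $M=B_i\setminus B_u$. The set $M\cup\{s\}$ has $\kappa=2$ and $h_K=1$, so it is tight. Thus $w(M)=0$ and $w(B_u)=w(B_i)-w(M)=0$. If also $v\in K$, then $u$ is an inner node and $|B_u|\ge2$. The set $M\cup B_v\cup\{s\}=(V_T\setminus B_u)\cup\{s\}$ is then feasible, with $\kappa=1$ and $h_K=0$. So it is tight, and $w(B_v)=-w(M)=0$.

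This proves the claim. Subtracting from $w(B_t)$ the values of $w$ on the branches of the children of $t$ gives $\pi_{st}=0$ for all $t\in V_T$.

**(c) Two nodes outside the tree.** Let $s,s'\notin V_T$ be distinct. By (a) and (b), $g(A\cup\{s,s'\})=\pi_{ss'}$ for every $A\subseteq V_T$, so one tight set of this form suffices. If no attached set contains both nodes, $\{s,s'\}$ is tight. If both lie in $R_K$, take $M$ as in (b). Then $|M|\le b-2$, and $M\cup\{s,s'\}$ has $\kappa=2$ and $h_K=2-1=1$, so it is tight.

Hence $g=0$, and (1) defines a facet. □
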